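# Stationary Dependence Is Free, Up to a Threshold: Restricted Isometries for the Constrained Random Demodulator

Claude

*Autonomous unpublished manuscript*

***Abstract*—The constrained random demodulator (CRD) uses a correlated sequence of signs to sample, at rate $R$, signals with $S$ tones in a bandwidth $W$. Harms, Bajwa and Calderbank established its restricted isometry property (RIP) for $R\gtrsim \ell^3S\log^6W$, where $\ell$ is the dependence distance, provided the bias of the expected Gram matrix is below the target RIP constant. We consider zero-mean sequences that meet this bias condition with a fixed margin. If the sequence is wide-sense stationary and $W\gtrsim\ell^2S\log^5W$, we prove that $R\gtrsim S(\log W+\log(2S)\log\log W)$ suffices. This rate does not involve $\ell$. Without stationarity or the bandwidth condition, $R\gtrsim\ell S\log^4W$ suffices. Conversely, when $\ell\le W/32$ exceeds a large multiple of $\sqrt{W/S}$, there is a stationary white sequence that requires $R\gtrsim\min\{\ell S,W\}$. Thus the threshold for $\ell$, and the worst-case rate on either side of it, are determined up to logarithmic factors.**

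## I. Introduction

An analog-to-digital converter gives up resolution as its clock gets faster. For wideband signals with few active tones, it is therefore useful to sample at a rate set by the number of tones. The random demodulator (RD) of Tropp et al. [3] does this by mixing the input with independent random signs and integrating over short windows.

Independent signs may flip at every Nyquist interval, which is itself demanding for hardware. Harms, Bajwa and Calderbank [1], [2] introduced the *constrained random demodulator* (CRD), whose modulating sequence (MS) may be correlated, for instance through a run-length limited (RLL) code. Let $\ell$ be the dependence distance of the MS and let $\Delta$ be the bias of the expected Gram matrix. Their main theorem gives the RIP with constant $\delta>|||\Delta|||$ when

$$R\ge \mathrm C\,\ell^3(\delta-|||\Delta|||)^{-2}S\log^6W. \tag{1}$$

In this paper we ask how much of the factor $\ell^3$ is necessary.

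### A. Our Contributions

Throughout this summary, the MS has zero mean and the margin $\delta-|||\Delta|||$ is fixed.

Our first contribution removes $\ell$ from the sampling rate. For a wide-sense stationary MS, we replace (1) by

$$R\gtrsim S\big(\log W+\log(2S)\log\log W\big),\qquad W\gtrsim \ell^2S\log^5W. \tag{2}$$

The dependence distance now constrains only the bandwidth, and that constraint already follows from (1) because $W\ge R$. For an MS that need not be stationary, and for every $\ell$, we replace (1) by $R\gtrsim\ell S\log^4W$. Both results need only approximate independence at distance $\ell$. They therefore apply to Markov RLL sequences, which satisfy the hypotheses of [2] only approximately.

Our second contribution is a converse. If $\ell\le W/32$ exceeds a large multiple of $\sqrt{W/S}$, some stationary MS with a perfectly flat spectrum requires $R\gtrsim\min\{\ell S,W\}$. Up to logarithmic factors, the worst-case rate jumps from $S$ to $\sqrt{SW}$ as $\ell$ crosses $\sqrt{W/S}$. It then grows linearly in $\ell$ until it reaches $W$.

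We end this section with related work. For independent signs, the best published RIP rate that we know is $S\log^2S\log^2W$, which Zhang et al. [4] derived from the chaos bound of [5]. Banerjee et al. [6] extend that chaos bound to entries that are independent and centered given a latent process. Such entries are uncorrelated, so RLL correlations are not covered. We know of no earlier improvement of (1) for general $\ell$-dependent sequences. In regression, Ziemann and Tu [7] found settings where dependence likewise affects only a burn-in condition.

The proofs use several existing ideas: Maurey's empirical method as in [8], decomposition by amplitude as in [9], information bounds for a data-dependent maximizer [10], [11], and decoupling by random selectors [12]. Lemma 3 is a vector-valued version of the descent argument of Burstein, Iosevich and Krause [13], in which one potential pays for all accuracy levels. Covering arguments based on mistake bounds appear earlier in [14].

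## II. The Demodulator Architecture

We use the discrete model of [3]. Let $W\ge16$, let $R$ divide $W$, and put $L=W/R$. A signal with amplitude vector $\alpha\in\mathbb C^W$ has Nyquist samples $x=F\alpha$, where $F_{j\omega}=W^{-1/2}e^{-2\pi ij\omega/W}$. The integration *windows* are $J_r=\{rL,\dots,rL+L-1\}$ for $0\le r<R$. Given an MS $\varepsilon\in\{\pm1\}^W$, the $R\times W$ sampling matrix is defined by

$$(\Phi\alpha)_r=\sum_{j\in J_r}\varepsilon_jx_j .$$

Fix $1\le S\le W$, and let $T$ be the set of $S$-sparse vectors with $\|\alpha\|\le1$. For a real-valued quadratic form $Q$, or its Hermitian matrix, write $|||Q|||=\sup_{\alpha\in T}|Q(\alpha)|$. The RIP constant of order $S$ is $\delta_S=|||\Phi^*\Phi-I|||$.

Unmarked norms are Euclidean or spectral, and $e_\omega$ is a standard basis vector. Logarithms are natural, and $\mathrm C$ denotes a universal constant that may change between occurrences.

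## III. Restricted Isometries for the CRD

We first specify the dependence assumption.

**Definition 1.** An MS is *$\ell$-separated* if the following holds for every family of intervals at mutual distance at least $\ell$. The joint law of the restrictions of $\varepsilon$ to these intervals is within total variation distance $W^{-3}$ of the product of their laws.

An MS with maximum dependence distance $\ell$ has this property with no error. Here independence is understood jointly, as it is used in [2]. Theorem 2 will show that pairwise independence is insufficient.

The second-order statistics enter through

$$\Delta=\mathbb E\,\Phi^*\Phi-I,\qquad \rho=|||I+\Delta|||,\qquad \kappa=\max_r\big\|\mathbb E\,\varepsilon_{J_r}\varepsilon_{J_r}^{\mathsf T}\big\|.$$

Note that $\rho\le\kappa$ and $\kappa\ge1$.

**Theorem 1 (RIP for the CRD).** *Let the MS have zero mean and be $\ell$-separated. Let $0<\eta\le1$ and $\lambda=\kappa/\eta$. Suppose that either*

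$$R\ge \mathrm C\lambda^2S\big[\log W+\log(2\lambda S)\log(\lambda\log W)\big]\quad\text{and}\quad W\ge \mathrm C\eta^{-2}\kappa\,\ell^2S\log^5W, \tag{3}$$

*or*

$$R\ge \mathrm C\eta^{-2}\rho\,\ell S\log^4W. \tag{4}$$

*Then, with probability at least $1-W^{-1}$,*

$$|||\Phi^*\Phi-I-\Delta|||\le\eta .$$

*Moreover, every wide-sense stationary MS satisfies $\kappa\le34\rho$.*

The proof is given in Appendices A and B.

To compare with (1), suppose $|||\Delta|||<\delta<1$ and take $\eta=\delta-|||\Delta|||$. The conclusion gives $\delta_S\le\delta$. Since $\rho<2$, condition (4) improves (1) by a factor $\ell^2\log^2W$. In the stationary case $\kappa<68$, so at a fixed margin (3) becomes (2).

When $\log S\le\log W/\log\log W$, the rate in (2) is of order $S\log W$. For $S\ge2$ and $\delta\le0.6$, this matches the lower bound of order $S\log(eW/S)$ that holds for every matrix [15, Ch. 10].

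## IV. Two Example Sequences

Our first example shows that the bandwidth condition cannot be dropped. It is made of square waves with random frequencies. Its spectrum is flat, but each piece resonates with a narrow band of tones.

**Theorem 2 (Necessity of the threshold).** *For every $\ell\le W/32$ there is a strictly stationary, zero-mean MS with maximum dependence distance at most $\ell$ and pairwise independent entries, so that $\Delta=0$ and $\kappa=1$, with the following property. For every $S$ and every $R$ dividing $W$, with probability at least $1/12$,*

$$1+\delta_S\ \ge\ 2^{-15}\min\Big\{\ell,\ \frac WR,\ \frac{\ell^2S}{W},\ \frac{\ell S}{R}\Big\}. \tag{5}$$

In particular, if $\ell\ge2^{16}\sqrt{W/S}$ and $R\le2^{-16}\min\{\ell S,W\}$, then $\delta_S\ge1$ with probability at least $1/12$.

*Proof.* For $n\in\mathbb Z$, take independent uniform variables $u_n\in[0,1]$ and $\theta_n,\phi_n\in[0,2\pi)$. Let $n(j)$ maximize $u_n$ over $j\le n<j+\ell$, and set

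$$\varepsilon_j=\operatorname{sgn}\cos\psi_j,\qquad \psi_j=(j-n(j))\,\theta_{n(j)}+\phi_{n(j)}.$$

This sequence is stationary, and $\varepsilon_j$ uses only the variables indexed by $[j,j+\ell)$. Given $(u_n)$, any two distinct phases $\psi_j,\psi_k$ are independent and uniform modulo $2\pi$. This proves the distributional claims.

Let $J=\{j\ge0:n(j)=n(0)\}\subset[0,\ell)$, $\theta=\theta_{n(0)}$ and $p=\lceil\ell/2\rceil$. If the largest of $u_0,\dots,u_{\ell+p-2}$ has its index in $[p-1,\ell-1]$, then $|J|\ge\ell/2$. This event has probability at least $1/3$.

Given $(u_n)$, the average of $|\cos\psi_j|$ over $J$ lies in $[0,1]$ and has mean $2/\pi$. It is therefore at least $1/4$ with probability at least $1/2$. On this second event, $|\sum_{j\in J}\varepsilon_je^{-ij\theta}|\ge|J|/4$.

Let $\Omega$ consist of the $S'=\min\{S,\lfloor W/(32\ell)\rfloor\}$ tones for which $2\pi\omega/W$ is closest to $\theta$ on the circle. These angles are within $\pi/(32\ell)$ of $\theta$. On the two events,

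$$\Big|\sum_{j\in J}\varepsilon_jF_{j\omega}\Big|\ge\Big(\frac14-\frac\pi{32}\Big)\frac{|J|}{\sqrt W}\ge\frac{\ell}{16\sqrt W}\qquad(\omega\in\Omega).$$

Add the first $g=\lceil\ell/L\rceil$ rows of the column submatrix $\Phi_\Omega$. Write the sum as $v+v'$, where $v$ is the contribution of $J$. Adding $\pi$ to $\phi_{n(0)}$ preserves the law, the two events, $\Omega$ and $v'$, and it negates $v$. Hence $\|v+v'\|\ge\|v\|$ with conditional probability at least $1/2$. In that case, since $g\le2\ell/\min\{\ell,L\}$,

$$\|\Phi_\Omega\|^2\ge\frac{\|v\|^2}{g}\ge\frac{S'\ell\min\{\ell,L\}}{512\,W}.$$

Finally, $S'\ge\min\{S,W/\ell\}/64$, which gives (5). ∎

Our second example is the stationary maxentropic $(d,k)$ RLL sequence. Its run lengths are independent, and each value in $\{d+1,\dots,k+1\}$ has positive probability. Theorem 1 gives uniform recovery for this sequence without any assumption on $|||\Delta|||$.

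**Corollary 1 (Markov RLL sequences).** *Let $0\le d<k<\infty$, and use the stationary maxentropic $(d,k)$ sequence. Suppose*

$$R\ge C_{d,k}\,S\big(\log W+\log(2S)\log\log W\big),\qquad W\ge C_{d,k}\,S\log^7W.$$

*Then, with probability at least $1-W^{-1}$, Basis Pursuit recovers every $S$-sparse $\alpha$ from $\Phi\alpha$.*

*Proof.* The polarity and the age of the current run form a finite irreducible Markov chain. It is aperiodic because it has cycles of lengths $2d+2$ and $2d+3$. Geometric convergence, summed over at most $W$ gaps, shows that the MS is $\ell$-separated with $\ell=O_{d,k}(\log W)$. Its mean is zero by symmetry.

If the run length has mean $\bar t$ and characteristic function $\chi$, the power spectrum is [16]

$$F_\varepsilon(\theta)=\frac{1-|\chi(\theta)|^2}{\bar t\,\sin^2(\theta/2)\,|1+\chi(\theta)|^2}.$$

Two consecutive run lengths are possible, so $|\chi(\theta)|<1$ for $0<|\theta|\le\pi$. The limit of $F_\varepsilon$ at zero is the run-length variance divided by $\bar t$. Hence $0<F_{\min}\le F_\varepsilon\le F_{\max}<\infty$, which gives $I+\Delta\succeq F_{\min}I$ and $\kappa\le F_{\max}$.

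Choose an integer $t>4F_{\max}/F_{\min}$, and apply Theorem 1 with sparsity $(t+1)S$ and $\eta=F_{\min}/2$. Unit vectors of that sparsity then satisfy $F_{\min}/2\le\|\Phi\alpha\|^2\le2F_{\max}$.

Let $0\ne h\in\ker\Phi$, and let $\Omega$ index its $S$ largest entries. Splitting the remaining entries, in decreasing order of magnitude, into groups of size $tS$ gives

$$\|h_\Omega\|\le\sqrt{4F_{\max}/F_{\min}}\ \|h_{\Omega^c}\|_1/\sqrt{tS}.$$

Thus $\|h_\Omega\|_1<\|h_{\Omega^c}\|_1$. This null space property implies recovery [15, Ch. 4]. ∎

## V. Conclusion

For zero-mean stationary sequences that meet the bias condition with a fixed margin, the dependence distance does not enter the sampling rate until $\ell^2S$ is within logarithmic factors of $W$. Beyond that point, a factor $\ell$ is sufficient up to logarithms, and it can be necessary, until the rate reaches $W$. The power spectrum alone therefore gives a guarantee below the threshold but not above it. We do not claim that the factors $\log^5W$ in (3) and $\log^4W$ in (4) are optimal.

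## Appendix A: Three Lemmas

### A. Preliminaries

We measure tails with the norm

$$\|X\|_*=\sup\{\mathbb E f|X|:\ 0\le f\le W,\ \mathbb Ef=1\}.$$

It is monotone, depends only on the law of $X$, and does not increase under conditional expectation. The usual symmetrization inequality therefore holds for it. We also use the following facts.

- **(N1)** $\mathbb E|X|\le\|X\|_*\le W\,\mathbb E|X|$, and $\||X|^{1/2}\|_*\le\|X\|_*^{1/2}$.
- **(N2)** If $\|X\|_*\le y$, then $\mathbb P(|X|>y)\le1/W$ and $\mathbb E(|X|-y)_+\le y/W$. Both follow by concentrating $f$ as far as possible on $\{|X|>y\}$.
- **(N3)** If the conditional norm of $X$ given $\varepsilon$ is at most $Y(\varepsilon)$, then $\|X\|_*\le\|Y\|_*+W\,\mathbb E(|X|-Y)_+\le2\|Y\|_*$.
- **(N4)** Two variables bounded by $\mathrm CW$ that agree outside an event of probability $\mathrm CW^{-3}$ have norms within $\mathrm C/W$. By coupling, this is also the price of passing to or from the product law in Definition 1.

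Given $\mu>0$, define the scales

$$\sigma_m=2^{-m}\mu\sqrt{2S},\qquad 0\le m\le m_*=\lceil\log_4W\rceil .$$

We often use $\sum_m\sigma_m^2\mathbf 1\{t>\sigma_m\}\le\frac43t^2$. A seminorm of the form $|\beta|=\|A\beta\|$ is *$\mu$-bounded* if $|e_\omega|\le\mu$ for all $\omega$.

The *atoms* are the $4W$ vectors $\pm\sqrt{2S}\,e_\omega$ and $\pm i\sqrt{2S}\,e_\omega$. Their convex hull contains $T$. Let $\beta$ be the average of $k$ i.i.d. atoms with mean $\alpha$. For a $\mu$-bounded seminorm, a variance computation gives $\mathbb E|\beta-\alpha|\le\sigma_0/\sqrt k$. The bounded differences inequality then gives

$$\mathbb P\big(|\beta-\alpha|>(1+t)\sigma_0/\sqrt k\big)\le e^{-t^2/2}. \tag{6}$$

A union bound yields Maurey's approximation:

**(M)** Given at most $3W$ seminorms that are $\mu$-bounded, each $\alpha\in T$ is within $\sigma_m$, in all of them, of an average $\gamma_m$ of $\lceil \mathrm C4^m\log W\rceil$ atoms. There are at most $\exp(\mathrm C4^m\log^2W)$ such averages.

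Write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. The *cost* of a sequence of finite-range maps $(\pi_m)_{m<m_*}$ is

$$\sup\ \sum_m\sigma_m^2\,\mathsf H(\pi_m(\alpha)),$$

where the supremum is over finitely supported random inputs $\alpha$. Cost is subadditive when maps are combined, and it does not increase when functions are applied to the maps. If the cost is at most $B$, then

$$\log|\operatorname{range}\pi_m|\le B/\sigma_m^2, \tag{7}$$

because the input can be chosen to make $\pi_m$ uniform on its range.

An *envelope* for seminorms $|\cdot|_1,\dots,|\cdot|_n$ assigns to each $\alpha\in T$ sets $E_m(\alpha)\subset\{1,\dots,n\}$, for $m<m_*$, such that

$$|\alpha|_r\le \mathrm C\sigma_m\quad\text{whenever } r\notin E_m(\alpha).$$

Its *mass* is $\sup_{\alpha\in T}\sum_m\sigma_m^2|E_m(\alpha)|$, and its cost is the cost of $(E_m)$.

### B. From Envelopes to Concentration

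**Lemma 1.** *Let $\xi_1,\dots,\xi_n$, with $n\le W$, be independent and finitely valued. Let $U_r,V_r$ be matrices determined by $\xi_r$, with $\mathbb EV_r^*U_r=0$. Let $|\cdot|_r$ be $\mu$-bounded seminorms such that*

$$\mathbb Ee^{\|U_r\beta\|^2/4}\le2\quad\text{and}\quad\mathbb Ee^{\|V_r\beta\|^2/4}\le2\qquad\text{whenever }|\beta|_r\le1. \tag{8}$$

*Suppose they have an envelope of mass at most $M$ and cost at most $B$, where $B\ge\sigma_0^2\log W$. Then $Q(\alpha)=\sum_r\operatorname{Re}\langle U_r\alpha,V_r\alpha\rangle$ satisfies*

$$\big\|\,|||Q|||\,\big\|_*\le \mathrm C(\sqrt{MB}+B).$$

*Proof.* Let $\nu=\bigotimes_r\nu_r$ be the law of $\xi$. In this proof, give $\xi$ an arbitrary law $\mathbb P$ with density at most $W$ relative to $\nu$, and let $\alpha=\alpha(\xi)$ maximize $Q$ on $T$. It suffices to bound $\mathbb EQ(\alpha)$, because $0\in T$ and the same argument applies to $-Q$.

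Put $E_{m_*}=\{1,\dots,n\}$, which adds at most $\sigma_0^2$ to the mass. The sets $I_m=E_m\setminus\bigcup_{j<m}E_j$ partition the indices, and $|\alpha|_r\le \mathrm C\sigma_m$ for $r\in I_m$.

Given $\xi$, draw i.i.d. atoms $a_1,a_2,\dots$ with mean $\alpha$. Set $k_m=2\cdot4^m$ and

$$\mathcal G_m=(I_0,\dots,I_m,\xi_{I_0},\dots,\xi_{I_{m-1}}),\qquad \mathcal F_m=(\mathcal G_m,a_1,\dots,a_{k_m}),$$

with $I_{m_*+1}=\emptyset$. Define

$$K_m=\mathbb E\,\mathrm{KL}\big(\mathbb P_{\xi_{I_m}\mid\mathcal F_m}\,\big\|\,\nu_{I_m}\big).$$

*Step 1: the total information.* We claim that

$$\sum_m\sigma_m^2K_m\le \mathrm CB. \tag{9}$$

We have

$$K_m=\mathbb E\,\mathrm{KL}\big(\mathbb P_{\xi_{I_m}\mid\mathcal G_m}\|\nu_{I_m}\big)+\mathsf I(\xi_{I_m};a_1,\dots,a_{k_m}\mid\mathcal G_m). \tag{10}$$

By the chain rule, the first term is at most

$$\mathbb E\,\mathrm{KL}(\mathbb P_{\xi\mid I_0,\dots,I_m}\|\nu)\le\log W+\sum_{j\le m}\mathsf H(E_j).$$

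The weights $\sigma_m^2$ are geometric, so these terms contribute at most $\mathrm CB$ to (9).

For the second term, put $h(i,m)=\mathsf H(a_i\mid a_1,\dots,a_{i-1},\mathcal G_m)\in[0,\log4W]$. This is nonincreasing in $m$. It is also nonincreasing in $i$, because the atoms are exchangeable given $\mathcal G_m$. Since $\mathcal G_{m+1}$ determines $(\mathcal G_m,\xi_{I_m})$, the second term of (10), divided by $k_m$, is at most

$$\frac1{k_m}\sum_{i=1}^{k_m}\big[h(i,m)-h(i,m+1)\big]\le\int_0^1\big[h(\lceil tk_m\rceil,m)-h(\lceil tk_{m+1}\rceil,m+1)\big]\,dt .$$

The right side telescopes in $m$, with sum at most $\log4W$. As $\sigma_m^2=2\sigma_0^2/k_m$, this proves (9).

*Step 2: one level.* Fix $m$, and write $\sigma=\sigma_m$, $K=K_m$ and $N=\mathbb E|I_m|$. For a family $g=(g_r)$, abbreviate $\int g=\mathbb E\sum_{r\in I_m}g_r$.

Let $\beta$ and $\beta'$ be the averages of the first and second halves of $a_1,\dots,a_{k_m}$, and put $Z_r=\operatorname{Re}\langle U_r\beta,V_r\beta'\rangle$. Given $\xi$, the two averages are independent with mean $\alpha$. Hence the contribution of $I_m$ to $\mathbb EQ(\alpha)$ is exactly $\int Z$. We claim that

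$$\textstyle\int Z\le \mathrm C\sigma^2(\sqrt{NK}+K). \tag{11}$$

Define

$$s_r=\max\{|\beta|_r,\sigma\},\quad s_r'=\max\{|\beta'|_r,\sigma\},\quad u_r=\frac{\|U_r\beta\|^2}{4s_r^2},\quad v_r=\frac{\|V_r\beta'\|^2}{4s_r'^2}.$$

By (6), for $r\in I_m$ the eighth moments of $s_r$ and $s_r'$ given $\xi$ are at most $\mathrm C\sigma^8$. Also,

$$|Z_r|\le4s_rs_r'\sqrt{u_rv_r}\le2(s_r'^2u_r+s_r^2v_r). \tag{12}$$

Let $f_r$ be the density, relative to $\nu_r$, of the law of $\xi_r$ given $\mathcal F_m$. Let $D_r$ be the corresponding relative entropy. Since $\nu$ is a product measure, $\int D\le K$.

With $\mathcal F_m$ held fixed, $\mathbb E_{\nu_r}Z_r=0$, and (8) gives $\mathbb E_{\nu_r}Z_r^2\le \mathrm Cs_r^2s_r'^2$. The function $f\log f-f+1$ is at least a constant times $(f-1)^2$ on $[0,2]$, and at least a constant times $f$ on $[2,\infty)$. Write $\chi_r=\mathbf 1\{f_r(\xi_r)>2\}$. It follows that $\int\chi\le \mathrm CK$ and, by Cauchy–Schwarz,

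$$\mathbb E[Z_r\mid\mathcal F_m]=\mathbb E_{\nu_r}[Z_r(f_r-1)]\le \mathrm Cs_rs_r'\sqrt{D_r}+\mathbb E[|Z_r|\chi_r\mid\mathcal F_m].$$

The first term on the right contributes at most $\mathrm C\sigma^2\sqrt{NK}$ to $\int Z$. If $K=0$, this already proves (11).

Otherwise, by (12) and symmetry, it remains to bound $\int s'^2u\chi$. For $t\ge0$, the entropy inequality and (8) give

$$\mathbb E[(u_r-t)_+\mid\mathcal F_m]\le D_r+\log\mathbb E_{\nu_r}e^{(u_r-t)_+}\le D_r+2e^{-t}.$$

The variables $s_r'$ and $u_r$ are independent given $\xi$. Using this fact and Hölder's inequality,

$$\textstyle\int s'^2u\chi\le t\int s'^2\chi+\int s'^2(u-t)_+\le \mathrm C\sigma^2\big(tN^{1/4}K^{3/4}+K+Ne^{-t}\big).$$

Take $t=\max\{0,\log(N/K)\}$, which is at most $4(N/K)^{1/4}$. This proves (11).

Finally, sum (11) over $m$ and apply Cauchy–Schwarz, the mass bound and (9). ∎

**Lemma 2.** *Let $A_1,\dots,A_n$ be matrices determined, respectively, by the restrictions of an $\ell$-separated MS to intervals at mutual distance at least $\ell$. Assume that, on $T$, $\sum_r\|A_r\alpha\|^2\le W$ for all sign patterns and $\sum_r\mathbb E\|A_r\alpha\|^2\le v$. Assume also that $\max_{r,\omega}\|A_re_\omega\|\le\mu$ with probability at least $1-\mathrm CW^{-3}$, where $\mu^2\ge1/W$. Then $X=|||\sum_r(A_r^*A_r-\mathbb EA_r^*A_r)|||$ satisfies*

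$$\|X\|_*\le \mathrm C(\sqrt{vB}+B),\qquad B=S\mu^2\log^3W.$$

*Proof.* By (N4), we may assume that the $A_r$ are independent. Symmetrize with independent signs $\xi_r$, and condition on matrices that satisfy the column bound. Take $U_r=\xi_rA_r$, $V_r=A_r$ and $|\beta|_r=\|A_r\beta\|$.

With $\gamma_m$ from (M), the sets $E_m=\{r:|\gamma_m|_r>2\sigma_m\}$ form an envelope of cost at most $\mathrm CB$. Each $r\in E_m$ has $|\alpha|_r>\sigma_m$, so the mass is at most $\frac43(v+X)$. Lemma 1, together with (N1), (N3) and (N4), gives

$$\|X\|_*\le \mathrm C\big(\sqrt{(v+\|X\|_*)B}+B\big).$$

Solving for $\|X\|_*$ completes the proof. ∎

### C. Approximating Sparse Fourier Sums

**Lemma 3.** *Let $S\le N$ and $\Gamma>0$. Consider the vectors $c\in(\mathbb C^p)^N$ with at most $S$ nonzero components and $\sum_k\|c_k\|^2\le1$, and write $\hat c(r)=N^{-1/2}\sum_ke^{-2\pi irk/N}c_k$. There are maps $c\mapsto c^{(m)}$ with*

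$$\max_r\|\hat c(r)-\hat c^{(m)}(r)\|\le\sigma_m/\Gamma$$

*whose cost is at most*

$$\mathrm C\Big[\sigma_0^2+\Gamma^2\frac SN\log\frac{eN}S\,(p+\log N)\Big].$$

*Proof.* Regard $(\mathbb C^p)^N$ as a real inner product space. Put $q=2+\log(N/S)$, $\|\vartheta\|_q=(\sum_k\|\vartheta_k\|^q)^{1/q}$ and $\Psi=\frac12\|\cdot\|_q^2$. Differentiating twice and applying Hölder's inequality gives the standard bound

$$\Psi(\vartheta+g)\le\Psi(\vartheta)+\langle\nabla\Psi(\vartheta),g\rangle+\tfrac q2\|g\|_q^2. \tag{13}$$

Let $\mathcal D$ consist of the vectors representing the functionals $c\mapsto\operatorname{Re}v^*\hat c(r)$, where $0\le r<N$ and $v$ ranges over a $1/2$-net of the unit sphere of $\mathbb C^p$. We can take $|\mathcal D|\le5^{2p}N$. Each $g\in\mathcal D$ has $\|g\|_q^2=G$, where $G=N^{2/q-1}$.

Start from $\vartheta=0$, and run stages $m=0,1,\dots$ with $t_m=\sigma_m/(2\Gamma)$. In stage $m$, as long as some $g\in\mathcal D$ satisfies $\langle g,c-\nabla\Psi(\vartheta)\rangle>t_m$, add $t_mg/(qG)$ to $\vartheta$. When none does, set $c^{(m)}=\nabla\Psi(\vartheta)$. The net property gives the required accuracy.

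By (13), each update lowers $\Psi(\vartheta)-\langle\vartheta,c\rangle$ by at least $t_m^2/(2qG)$. This potential starts at zero and is never below $-\frac12\|c\|_{q/(q-1)}^2\ge-\frac12S^{1-2/q}$. If stage $m$ makes $n_m$ updates, then

$$\sum_mn_mt_m^2\le qGS^{1-2/q}\le e^2qS/N .$$

For random $c$, the list of updates in stage $m$ has entropy at most $\log2+\mathbb En_m\log(2|\mathcal D|)$. The lists of stages $0,\dots,m$ determine $c^{(m)}$. Summing with the geometric weights $\sigma_m^2=4\Gamma^2t_m^2$ gives the cost bound. ∎

## Appendix B: Proof of Theorem 1

Put $X=|||\Phi^*\Phi-I-\Delta|||$. By (N2), it suffices to prove $\|X\|_*\le\eta$.

When $\ell\le L$, divide each window into *blocks* with lengths in $[\ell,2\ell)$, and number all blocks consecutively. Definition 1 applies to any family of pairwise nonadjacent blocks. For a block $b$, write $Z_b(z)=\sum_{j\in b}\varepsilon_jz_j$. Then

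$$\mathbb E|Z_b(z)|^2\le\kappa\|z_b\|^2,\qquad |Z_b(z)|\le2\ell\|z\|_\infty. \tag{14}$$

### A. Sufficiency of (4)

Divide the rows of $\Phi$ into consecutive groups $A_1,A_2,\dots$ of $\lceil\ell/L\rceil$ rows, the last group possibly shorter.

If $\ell>L$, then $|\Phi_{r\omega}|^2\le L/R$ gives $\|A_ie_\omega\|^2\le2\ell/R$.

If $\ell\le L$, each group is one row. We have $|Z_b(Fe_\omega)|\le|b|/\sqrt W$, and the squares of these bounds sum to at most $2\ell/R$ in each window. Apply Hoeffding's inequality and a union bound under the product law of the even blocks, and then of the odd blocks. This gives $\max_{r,\omega}|\Phi_{r\omega}|^2\le \mathrm C\ell\log W/R$ with probability at least $1-\mathrm CW^{-3}$.

In both cases, apply Lemma 2 separately to the even and odd groups, with $v=\rho$ and $\mu^2=\mathrm C\ell\log W/R$. Under (4), the result is $\|X\|_*\le\eta$.

### B. Sufficiency of (3)

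If $\ell>L$, the second condition in (3) implies (4), because $W=RL$ and $\rho\le\kappa$. Assume therefore that $\ell\le L$. Note that $S\le R$ by (3). We prove

$$\|X\|_*\le \mathrm C(\sqrt{\kappa B}+B),\qquad B=\frac{\kappa S}R\Big[\log W+\log(2R)\log\frac{eR}S\Big]+\frac{\ell^2S\log^5W}W. \tag{15}$$

*Step 1: neighboring blocks.* Write $x=F\alpha$ and $Z_b=Z_b(x)$. Then

$$\|\Phi\alpha\|^2=Q_0+\tfrac12(Q_+-Q_-)+Q_{\rm far},$$

where

$$Q_0=\sum_b|Z_b|^2,\qquad Q_\pm=\sum_b|Z_b\pm Z_{b+1}|^2,\qquad Q_{\rm far}=\sum_{|b-b'|\ge2}\operatorname{Re}Z_b\overline{Z_{b'}}.$$

The last two sums include only pairs of blocks in a common window, and the pairs in $Q_{\rm far}$ are ordered.

Split $Q_0$ and $Q_\pm$ according to $b$ modulo $3$. Lemma 2 applies to each piece with $v=\kappa$ and $\mu=4\ell/\sqrt W$. Hence the centered versions of these three forms obey the bound in (15). In particular,

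$$\big\|\,|||Q_0|||\,\big\|_*\le \mathrm C(\kappa+B). \tag{16}$$

Since $|||\mathbb EQ_{\rm far}|||\le\mathbb E|||Q_{\rm far}|||$, it remains to bound the $*$-norm of $|||Q_{\rm far}|||$.

*Step 2: decoupling distant blocks.* Take independent fair bits $\zeta_b$ for $b\in\mathbb Z$, and two further independent fair bits $o,o'$. Define sets of blocks

$$\mathcal A=\{b\equiv o \ (\mathrm{mod}\ 2):\zeta_b=1\},\qquad \mathcal A'=\{b\equiv o'\ (\mathrm{mod}\ 2):\zeta_{b-1}=\zeta_b=\zeta_{b+1}=0\}.$$

They are disjoint, and their union contains no two adjacent blocks. The probability that $b\in\mathcal A$ and $b'\in\mathcal A'$ is $1/64$ if $|b-b'|\ge2$, and zero otherwise. Thus $Q_{\rm far}$ is $64$ times the average of its restrictions to $\mathcal A\times\mathcal A'$. By convexity, we may fix $\mathcal A$ and $\mathcal A'$.

Use (N4) to make the selected blocks independent. They are centered, so we may symmetrize first in $\mathcal A$ and then in $\mathcal A'$, losing a factor $4$. Use (N4) again to restore the law of $\varepsilon$. We are left with $Q=\sum_r\operatorname{Re}(U_r\alpha)\overline{(V_r\alpha)}$, where

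$$U_r\alpha=\sum_{b\in\mathcal A,\ b\subset J_r}\xi_bZ_b,\qquad V_r\alpha=\sum_{b\in\mathcal A',\ b\subset J_r}\xi_bZ_b$$

and the $\xi_b$ are independent signs.

Condition on $\varepsilon$. The pairs $(U_r,V_r)$ are then independent, and $\mathbb E_\xi V_r^*U_r=0$. Rademacher sums are subgaussian, so (8) holds with $|\beta|_r=w_r(F\beta)$, where

$$w_r(z)^2=\sum_{b\subset J_r}|Z_b(z)|^2 .$$

We now construct an envelope for these random seminorms. Set

$$\Gamma=\ell\log^{3/2}W,\qquad \mu^2=\mathrm C\Big(\frac\kappa R+\frac{\Gamma^2}W\Big),$$

so that $\sigma_0^2\log W\le \mathrm CB$.

*Step 3: windows with large signal energy.* Grouping the tones modulo $R$ gives

$$x_{J_r}=R^{-1/2}\sum_{k=0}^{R-1}e^{-2\pi irk/R}y_k,$$

with $y_k\in\mathbb C^L$ and at most $S$ of the $y_k$ nonzero. The Johnson–Lindenstrauss lemma provides a matrix $G$, depending on $\alpha$, with $p=\lceil \mathrm C\log2R\rceil$ rows and

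$$\tfrac12\|x_{J_r}\|\le\|Gx_{J_r}\|\le\|x_{J_r}\|\quad\text{for all }r .$$

Put $c_k=Gy_k$. Then $\hat c(r)=Gx_{J_r}$, and $\sum_k\|c_k\|^2\le1$ by Parseval's identity. Apply Lemma 3 with $N=R$ and with $\sqrt\kappa$ in place of $\Gamma$. The sets

$$P_m=\{r:\sqrt\kappa\,\|\hat c^{(m)}(r)\|>2\sigma_m\}$$

depend only on $c^{(m)}$, so their cost is at most $\mathrm CB$. They satisfy

$$\sqrt\kappa\,\|x_{J_r}\|>\sigma_m\ \ (r\in P_m),\qquad \sqrt\kappa\,\|x_{J_r}\|\le6\sigma_m\ \ (r\notin P_m). \tag{17}$$

Hence their mass is at most $4\kappa/3$.

*Step 4: large individual samples.* Apply Lemma 3 to $\alpha$ itself, with $N=W$, $p=1$ and $\Gamma$ as above. Obtain $h_m$ from $F\alpha^{(m)}$ by setting to zero every entry of modulus at most $2\sigma_m/\Gamma$. Considering retained and deleted entries separately gives

$$|x_j-(h_m)_j|\le\min\{|x_j|,\,3\sigma_m/\Gamma\}. \tag{18}$$

The maps $h_m$ do not depend on $\varepsilon$. Their cost is at most $\mathrm C(\sigma_0^2+\ell^2S\log^5W/W)$. This is at most $\mathrm CB$, and also at most $\mathrm C\sigma_0^2\log^2W$.

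Let $\mathcal Z_m$ consist of the vectors $z=F\gamma-h$ with $\|z\|_\infty\le4\sigma_m/\Gamma$, where $\gamma$ is any average of the length used in (M) and $h$ is in the range of $h_m$. This set is deterministic. By (M) and (7), $\log|\mathcal Z_m|\le \mathrm C4^m\log^2W$.

*Step 5: a good event for the MS.* For independent $Y_b\in[0,y]$, the exponential Markov inequality gives

$$\mathbb P\Big(\sum_bY_b>2\sum_b\mathbb EY_b+yu\Big)\le e^{-u}.$$

Apply this to $Y_b=|Z_b(z)|^2$, using (14). Treat the even and odd blocks separately, and take all union bounds under the product law before returning to the true law. With probability at least $1-\mathrm CW^{-3}$, the following two statements hold.

First, taking $u=\mathrm C\log W$,

$$w_r(Fe_\omega)^2\le 2\kappa/R+\mathrm C\ell^2\log W/W\le\mu^2\qquad\text{for all }r,\omega. \tag{19}$$

Second, for all $m$, all $z\in\mathcal Z_m$ and all sets $E$ of windows,

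$$\sum_{r\in E}\big(w_r(z)^2-2\kappa\|z_{J_r}\|^2\big)\le C_1\sigma_m^2\Big(|E|+\frac{4^m}{\log W}\Big), \tag{20}$$

where $C_1$ is universal. For (20), take $y=64\sigma_m^2/\log^3W$ and $u=2|E|\log W+\mathrm C4^m\log^2W$, and use $\sum_EW^{-2|E|}\le e$.

*Step 6: the envelope.* Fix $\varepsilon$ in the good event. The seminorms

$$w_r(F\,\cdot),\qquad \sqrt\kappa\,\|(F\,\cdot)_{J_r}\|,\qquad \Gamma|(F\,\cdot)_j|$$

are $\mu$-bounded, by (19) and the choice of $\mu$. There are at most $3W$ of them. Choose $\gamma_m$ from (M) for this family, and put $z_m=F\gamma_m-h_m$. By (18), $z_m\in\mathcal Z_m$.

Define the exceptional windows by

$$O_m=\{r:w_r(z_m)^2>2\kappa\|(z_m)_{J_r}\|^2+2C_1\sigma_m^2\}.$$

Taking $E=O_m$ in (20) gives $|O_m|\le4^m/\log W$. Thus $O_m$ has at most $\exp(\mathrm C4^m)$ possible values. The sequence $(O_m)$ has cost at most $\mathrm C\sigma_0^2\log W\le \mathrm CB$ and mass at most $\mathrm C\sigma_0^2$.

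Let $r\notin P_m\cup O_m$. By (17), (18) and the choice of $\gamma_m$, we have $\sqrt\kappa\,\|(z_m)_{J_r}\|\le7\sigma_m$. Consequently,

$$w_r(x-h_m)\le w_r(x-F\gamma_m)+w_r(z_m)\le C_2\sigma_m \tag{21}$$

for a universal $C_2$. Now set

$$E_m=P_m\cup O_m\cup\{r:w_r(h_m)>(C_2+1)\sigma_m\}.$$

By (21), $w_r(x)\le(2C_2+1)\sigma_m$ outside $E_m$, so this is an envelope. With $\varepsilon$ fixed, $E_m$ is a function of $(P_m,O_m,h_m)$, so its cost is at most $\mathrm CB$.

Again by (21), $w_r(x)>\sigma_m$ on $E_m\setminus(P_m\cup O_m)$. Since $\sum_rw_r(x)^2=Q_0(\alpha)$, the mass is at most $\mathrm C(\kappa+|||Q_0|||+B)$.

Apply Lemma 1 conditionally on $\varepsilon$. Remove the conditioning using (N1), (N3), (N4) and (16). This gives $\|\,|||Q|||\,\|_*\le \mathrm C(\sqrt{\kappa B}+B)$. The errors $\mathrm C/W$ from (N4) are absorbed because $B\ge1/W$, and (15) follows.

*Step 7: the explicit rate.* It remains to check that (3) makes $B$ a small multiple of $\eta^2/\kappa$. For the second term of $B$, this is the bandwidth condition. With $t=R/S$, the first term is at most

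$$\frac\kappa t\big[\log W+\log(2S)\log(et)+\log^2(et)\big], \tag{22}$$

which decreases for $t\ge e$.

Let $\Lambda$ denote the bracket in (3), and let $C_3$ be the constant there. At $t=C_3\lambda^2\Lambda$, we have $\log(et)\le \mathrm C\log C_3\cdot\log(\lambda\log W)$. Also, $\log^2(\lambda\log W)\le \mathrm C\Lambda$. Hence (22) is at most $\mathrm C(\log^2C_3/C_3)\,\eta^2/\kappa$. Taking $C_3$ large gives $\|X\|_*\le\eta$.

### C. Stationary Sequences

Let $\nu$ be the spectral measure of a wide-sense stationary MS. For $P(t)=\sum_{j<L}z_je^{ijt}$ and any window,

$$\mathbb E\Big|\sum_{j<L}z_j\varepsilon_{rL+j}\Big|^2=\int|P|^2d\nu .$$

Partition the circle into arcs $\Theta_k$ of length $2\pi/L$ centered at $2\pi k/L$. Testing on the tone $\omega=kR$ gives

$$\rho\ge\mathbb E\|\Phi e_{kR}\|^2=\frac1L\int\Big|\sum_{j<L}e^{ij(t-2\pi k/L)}\Big|^2d\nu(t)\ge\frac{4L}{\pi^2}\,\nu(\Theta_k).$$

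By the fundamental theorem of calculus, Cauchy–Schwarz and Parseval's identity,

$$\sum_k\sup_{\Theta_k}|P|^2\le\frac L{2\pi}\int_0^{2\pi}|P|^2dt+2\int_0^{2\pi}|PP'|\,dt\le(1+4\pi)L\|z\|^2 .$$

Combining these bounds gives $\kappa\le\frac{\pi^2}4(1+4\pi)\rho\le34\rho$. This completes the proof of Theorem 1. ∎
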